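\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pot}{\widetilde{\Phi}}
\newcommand{\bd}{\overline{\Psi}}
\newcommand{\tv}[1]{\|#1\|_{tv}}
\DeclareMathOperator{\law}{Law}
\DeclareMathOperator{\erfc}{erfc}

\begin{document}

\title{Self-Tempering of Pseudo-Marginal Markov Chains\\ with Inaccurate Stochastic Solvers}
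\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical Sequential Monte Carlo (SMC) samplers for Bayesian inverse problems save work by running pseudo-marginal Metropolis--Hastings (PMMH) chains with inaccurate stochastic solvers, restarted from fresh solver noise whenever the accuracy changes. If the solver is too noisy, these chains cannot mix within a mutation stage. We ask what they sample instead, and we determine the limit in total variation as the noise in the log-likelihood grows. For proposals with small steps, the answer is that a PMMH chain tempers itself. With a Gaussian solver of accuracy $S$, its parameter first runs through the tempered posteriors of accuracy $2S$ and afterwards loses accuracy, down to $S$. An unconverged chain can therefore be closer to the true posterior than its invariant measure is. With log-normal weights of log-variance $\sigma^2$, the parameter is close to the posterior after $\exp(\sigma^2/8)$ transitions, to exponential order. In contrast, the chain needs $\exp(\sigma^2/2)$ transitions to mix and, if started in equilibrium, does not move before that time. Both exponents are sharp.
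\end{abstract}

\section{Introduction}

In many Bayesian inverse problems the forward map $G$ can only be evaluated by a randomized numerical method. Such a \emph{stochastic solver} returns $\widetilde G(u,e)$ in place of $G(u)$, where the law $\kappa_S(u,\cdot)$ of the noise $e$ depends on an accuracy parameter $S$. For data $y$ with noise covariance $\Gamma$, a sampler then sees the random potential $\pot(u,e)=\frac12\|y-\widetilde G(u,e)\|^2_{\Gamma^{-1}}$. Given a prior $\mu_0$ and a tempering parameter $\beta$, the pseudo-marginal Metropolis--Hastings (PMMH) algorithm \cite{beaumont,ar} targets
\begin{equation}\label{eq:family}
\mu_{\beta,S}(\td u)\propto\Big(\int \exp\big(-\beta\pot(u,e)\big)\,\kappa_S(u,\td e)\Big)\mu_0(\td u).
\end{equation}
Mart\'inek, Hofstadler, Cox and Scheichl \cite{mhcs}, extending \cite{df}, proposed a Sequential Monte Carlo (SMC) sampler that raises $\beta$ and $S$ together, so that most of its PMMH transitions use cheap solvers.

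To change the accuracy, they recommend a heuristic \texttt{Generalized} update, based on the \texttt{REPLACE} method of \cite{botha}. It gives each particle new noise from $\kappa_S(u,\cdot)$ and does not correct the weight. The next mutation stage thus starts out of equilibrium. This is harmless if the chain mixes. However, PMMH sticks badly when the solver is noisy, and a solver hierarchy is designed to use noisy solvers. We therefore ask:
\begin{quote}
\emph{What does a PMMH chain started from fresh noise sample, if the solver is too inaccurate for it to mix in the available time?}
\end{quote}
The tuning theory of \cite{doucet,sherlock} concerns stationary chains, and the finite-sample bounds of \cite{mhcs} need exact weights and enough transitions to mix. The weak Poincar\'e inequalities of \cite{alpw} cover noisy weights, including log-normal ones. They bound the distance of the whole state $(u,e)$ from equilibrium, and in the regime of our question that distance tends to one.

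It turns out that the parameter is far from arbitrary in this regime. Take a solver with noise $\mathcal N(0,\Gamma/S)$, a large data dimension $m$, and a proposal with small steps. Write the number of transitions as $n=\exp(mJ(a))$, where $J$ is an explicit increasing function. We show that the parameter $U_n$ satisfies
\begin{equation}\label{eq:path}
\law(U_n)\approx
\begin{cases}
\mu_{2a,\,2S}, & 0<a<\beta/2,\\
\mu_{\beta,\,\beta S/a}, & \beta/2<a<\beta,\\
\mu_{\beta,\,S}, & a\ge\beta.
\end{cases}
\end{equation}
One chain with fixed $\beta$ and $S$ thus travels through the two-parameter family \eqref{eq:family}. It tempers at twice the accuracy that it pays for, and then loses accuracy until it mixes at $a=\beta$.

The mechanism is as follows. After $n$ transitions, the stored log-likelihood is comparable to the best of $n$ draws. At that height the noise has a nearly exponential tail with rate $a$, and a proposed parameter $v$ reaches it with probability proportional to $L_a(v)\propto\E\, e^{-a\pot(v,e)}$. For a $\mu_0$-reversible proposal $Q$, accepted moves therefore follow a kernel proportional to $Q(u,\td v)L_a(v)$. Its invariant density is $L_a\cdot QL_a$, which is close to $L_a^2$ for small steps. This explains the doubling. Meanwhile the stored log-likelihood performs a random walk, which drifts upwards only if $a<\beta/2$. For larger $a$ the chain repeatedly falls and climbs again, and the holding times change the exponent from $2$ to $\beta/a$.

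The closest earlier work is in the physics of glasses. For a constant potential, the stored log-likelihood follows the Metropolis version of the Barrat--M\'ezard trap model \cite{bm} with glass temperature $1/a$. Bertin \cite{bertin} found that such models change behaviour at half the glass temperature. Junier and Bertin \cite{jb} found an effective temperature of half the glass temperature for slowly decorrelating observables; see also Sollich \cite{sollich}. These linear-response results, obtained by the methods of physics, anticipate the threshold $a=\beta/2$ and the factor $2$ in \eqref{eq:path}. Aging of Metropolis dynamics has been proved for the random energy model \cite{gayrard}. Our limit formula resembles the entrance laws of self-similar Markov processes in \cite{by,rivero}, and the time reversal behind it is a standard idea in that theory. We prove a limit theorem for the entire law of the parameter, with a potential of any fixed size, a general reversible proposal and parameter-dependent noise. We are not aware of an earlier result of this kind for pseudo-marginal chains.

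\medskip
\noindent Our contributions are the following.
\begin{enumerate}
\item We identify the total variation limit of $\law(U_n)$ at every exponential time scale except the single point $a=\beta/2$ -- see Theorem~\ref{th:limit}.
\item For $a<\beta$, we show that its density is proportional to $L_a^{\min(2,\beta/a)}$, up to an error that is linear in the size of the steps -- see Theorem~\ref{th:local}.
\item For log-normal weights and small steps, we deduce that the burn-in of the parameter is the fourth root of the mixing time -- see Corollary~\ref{cor:lognormal}.
\item We prove \eqref{eq:path} and describe the output of hierarchical SMC after a \texttt{Generalized} update -- see Corollaries~\ref{cor:gauss} and~\ref{cor:smc}.
\item For fixed additive noise and a restart every $n$ transitions, we compute the effective temperature exactly in the small-step limit -- see Proposition~\ref{prop:restart}.
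\end{enumerate}

Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:results} states the two main theorems, which are proved in Section~\ref{sec:analysis}. Section~\ref{sec:app} contains the applications. Routine estimates are deferred to the appendix.

\section{Pseudo-marginal mutation with large solver noise}\label{sec:setting}

Let $\mu_0$ be a probability measure on a Polish space $\U$, and fix $\beta>0$ and the accuracy $S$. We consider a sequence of problems indexed by a parameter $m\to\infty$, which measures the amount of noise. All limits are taken along this sequence unless stated otherwise.

\begin{assumption}\label{ass:main}\leavevmode
\begin{enumerate}[({A}1)]
\item For $e\sim\kappa_S(u,\cdot)$, the potential $\pot(u,e)$ has the law of $\Psi(u)-Z_m$, with independent summands. The law of $Z_m$ does not depend on $u$. The law of $\Psi(u)$ is measurable in $u$ and does not depend on $m$. Moreover, $\Psi(u)\ge0$ and $\E\Psi(u)\le\bd<\infty$.
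\item $Z_m$ has a log-concave density, and $m^{-1}\log\E e^{aZ_m}\to\Lambda(a)$ for all $a\ge0$, where $\Lambda\in C^2[0,\infty)$ and $\Lambda''>0$.
\item The proposal kernel $Q$ does not depend on $m$, is reversible with respect to $\mu_0$, and satisfies $Q(u,\cdot)\ge Q_-\mu_0$ for all $u$ and some $Q_->0$.
\end{enumerate}
\end{assumption}

The decomposition in (A1) is only an identity in law; the algorithm does not need it. We set
\[
L_a(u)=\E e^{-a\Psi(u)},\qquad J(a)=a\Lambda'(a)-\Lambda(a),\qquad \ell=e^{-\beta\bd}.
\]
Then $\mu_{a,S}\propto L_a\mu_0$ does not depend on $m$. Jensen's inequality gives $\ell\le L_a\le1$ for $0\le a\le\beta$. The function $J$ is strictly increasing with $J(0)=0$.

In the next two examples, $\Phi\ge0$ is a bounded measurable function. We write $\mu^\star_b\propto e^{-b\Phi}\mu_0$, so that $\mu^\star=\mu^\star_1$ is the true posterior.

\begin{example}[Log-normal weights]\label{ex:lognormal}
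Let $\Psi=\Phi$, $m=\sigma^2$ and $Z_m\sim\mathcal N(-\sigma^2/2,\sigma^2)$. This is the usual model of an unbiased likelihood estimator \cite{doucet,sherlock,alpw}. Here $L_a=e^{-a\Phi}$ and $J(a)=a^2/2$.
\end{example}

\begin{example}[Gaussian solver]\label{ex:gauss}
Let $y\in\R^m$ and $\widetilde G(u,e)=G(u)+e$ with $e\sim\mathcal N(0,\Gamma/S)$. Suppose that $\frac12\|y-G(u)\|_{\Gamma^{-1}}^2=R_m+\Phi(u)$, where the misfit $R_m\ge0$ common to all parameters satisfies $R_m/m\to r<\infty$. The map $G$ may be nonlinear. A Gaussian integral gives
\[
\E e^{-a\pot(u,e)}=(1+a/S)^{-m/2}\exp\Big(-\frac{aR_m}{1+a/S}\Big)\cdot\exp\Big(-\frac{a\Phi(u)}{1+a/S}\Big).
\]
The last factor is the Laplace transform $L_a(u)$ of a sum $\Psi(u)$ of $\mathrm{Poisson}(S\Phi(u))$ many exponential variables of rate $S$, and $\E\Psi(u)=\Phi(u)$. The other factors form $\E e^{aZ_m}$, where $-2SZ_m$ is noncentral chi-squared with $m$ degrees of freedom. Its density is log-concave for $m\ge2$ \cite{yu}. Hence (A1) and (A2) hold with $\Lambda(a)=-\frac12\log(1+a/S)-ar/(1+a/S)$.
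\end{example}

We describe a PMMH state by its parameter $U_j$ and its \emph{level} $H_j=-\pot(U_j,e_j)$. From $(u,h)$, the chain draws $v\sim Q(u,\cdot)$, runs the solver at $v$ to obtain a level $h'$, and accepts $(v,h')$ with probability $1\wedge e^{\beta(h'-h)}$. It is reversible with respect to
\[
\widetilde\mu(\td u,\td h)\propto e^{\beta h}\,\P\big(Z_m-\Psi(u)\in\td h\big)\,\mu_0(\td u),
\]
whose first marginal is $\mu_{\beta,S}$. We say that the chain has a \emph{fresh start} if
\begin{equation}\label{eq:fresh}
\P\big(H_0>m(\Lambda'(0)+\varepsilon)\big)\to0\qquad\text{for every }\varepsilon>0.
\end{equation}
By Chernoff's bound, this holds whenever $e_0\sim\kappa_S(U_0,\cdot)$, whatever the law of $U_0$.

\begin{remark}
Suppose that $Q$ satisfies (A3) for another probability measure $\mu_0'$, with $\log(\td\mu_0/\td\mu_0')$ bounded. The PMMH chain for $\mu_0$ is then the above chain for $\mu_0'$, with $\Psi$ replaced by $\Psi-\beta^{-1}\log(\td\mu_0/\td\mu_0')$ plus a constant. In this way our results cover the conditioned Gaussian random walk on a compact domain used in \cite{mhcs}.
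\end{remark}

\section{Self-tempering}\label{sec:results}

Let $0<a<\beta$ with $a\ne\beta/2$, and abbreviate $L=L_a$. We define
\begin{gather*}
c=\min(a,\beta-a),\qquad p=\max(a,\beta-a),\qquad\lambda=c/a\in(0,1],\\
q(u)=\int L(v)\,Q(u,\td v)\in[\ell,1],\qquad K(u,\td v)=\frac{Q(u,\td v)L(v)}{q(u)}.
\end{gather*}
The kernel $K$ is reversible with respect to $\pi\propto Lq\,\mu_0$, and $K(u,\cdot)\ge Q_-\ell\,\mu_0$. Under $\P_u$, take three independent objects: a Markov chain $(V_k)$ with kernel $K$ and $V_0=u$; i.i.d.\ standard exponential variables $(E_k)$; and a random walk $(W_k)$ with $W_0=0$, whose steps have the law of $E/p-E'/c$ for independent standard exponentials $E,E'$. The walk has negative drift, so
\[
A=\sum_{k\ge0}\frac{E_k\,e^{aW_k}}{q(V_k)}
\]
is almost surely finite. By Lemma~\ref{lem:moments}, $\E_uA^{-\lambda}$ is bounded in $u$. We can therefore define the probability measure
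\begin{equation}\label{eq:nu}
\nu_a(\td u)\propto L_a(u)\,\E_u\big[A^{-\lambda}\big]\,\mu_0(\td u).
\end{equation}

\begin{theorem}[Limit law of the parameter]\label{th:limit}
Let Assumption~\ref{ass:main} hold, let the chain have a fresh start, and let $n=n_m$.
\begin{enumerate}[(i)]
\item If $m^{-1}\log n\to J(a)$ with $0<a<\beta$ and $a\ne\beta/2$, then $\tv{\law(U_n)-\nu_a}\to0$.
\item If $\liminf m^{-1}\log n\ge J(\beta)$, then $\tv{\law(U_n)-\mu_{\beta,S}}\to0$. If the inequality is strict, then also $\tv{\law(U_n,H_n)-\widetilde\mu}\to0$.
\item If $m^{-1}\log n\to J(a)$ with $0<a<\beta$, then $\tv{\law(U_n,H_n)-\widetilde\mu}\to1$. Moreover, a chain started from $\widetilde\mu$ rejects all of its first $n$ proposals with probability tending to one.
\end{enumerate}
\end{theorem}

For the independence proposal $Q(u,\cdot)=\mu_0$, the function $q$ is constant, and so $\nu_a=\mu_{a,S}$. Local proposals behave differently. We measure the size of their steps by
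\[
\omega_a(Q)=\iint|L_a(v)-L_a(u)|\,Q(u,\td v)\,\mu_0(\td u).
\]
For Lipschitz $L_a$, this is at most a constant times the mean step length. Any proposal $Q_0$ satisfying (A3) can also be made local by laziness. The kernel $Q(u,\cdot)=(1-\eta)\delta_u+\eta Q_0(u,\cdot)$, which mostly reruns the solver at the current parameter, satisfies (A3) and $\omega_a(Q)\le\eta$.

\begin{theorem}[Small steps]\label{th:local}
Let Assumption~\ref{ass:main} hold, let $0<a<\beta$ with $|1-2a/\beta|\ge\delta>0$, and set
\[
\bar\nu_a(\td u)\propto L_a(u)^{\min(2,\,\beta/a)}\,\mu_0(\td u).
\]
Then $\tv{\nu_a-\bar\nu_a}\le C\,\omega_a(Q)$, where $C$ depends only on $\delta$ and $\beta\bd$.
\end{theorem}

In particular, $C$ does not depend on $Q_-$, so the bound remains useful as the steps shrink.

\section{Analysis of the transient chain}\label{sec:analysis}

We first find the level at which the chain sits at time $n$. Near that level it is close to a jump process, which we analyze by time reversal. A decomposition at the last entrance to this range of levels then joins the two.

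\subsection{The level at time $n$}

Let $g_m$ be the density of $Z_m$ and $\overline F_m(z)=\P(Z_m>z)$. Log-concavity of $g_m$ implies that of $\overline F_m$, so the hazard rate $g_m/\overline F_m$ is nondecreasing. Define $h_m$ by $\overline F_m(h_m)=1/n$, and put
\[
X_j=H_j-h_m,\qquad \rho_m(x)=n\,g_m(h_m+x),\qquad \rho_m(v,x)=\E\rho_m\big(x+\Psi(v)\big).
\]
The centred level proposed at $v$ has density $\rho_m(v,\cdot)/n$.

\begin{lemma}\label{lem:tail}\leavevmode
\begin{enumerate}[(i)]
\item If $z_m/m\to\Lambda'(a)$ with $a>0$, then $m^{-1}\log\overline F_m(z_m)\to-J(a)$ and $g_m(z_m)/\overline F_m(z_m)\to a$.
\item If $m^{-1}\log n\to J(a)$ with $0<a<\beta$, then $h_m/m\to\Lambda'(a)$ and
\begin{equation}\label{eq:L1}
\sup_{v\in\U}\int\big|\rho_m(v,x)-aL_a(v)e^{-ax}\big|(1\wedge e^{\beta x})\,\td x
\le\int\big|\rho_m(x)-ae^{-ax}\big|(1\wedge e^{\beta x})\,\td x\to0.
\end{equation}
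\end{enumerate}
\end{lemma}
We prove this in Appendix~\ref{app:aux}. For the rest of this subsection and the next, assume that $m^{-1}\log n\to J(a)$ with $0<a<\beta$, and put $\gamma=\beta/(\beta-a)$. Let $\zeta=Z_m-h_m$ and $Y=\zeta+E/\beta$, with $E$ an independent standard exponential. By \eqref{eq:L1}, for each $x\in\R$,
\begin{equation}\label{eq:tails}
n\,\P(\zeta\ge x)\to e^{-ax},\qquad n\,\P(Y\ge x)\to\gamma e^{-ax}.
\end{equation}

\begin{lemma}\label{lem:stuck}
For each $\varepsilon>0$ there are $\delta\in(0,1)$ and $D_0>0$ such that, for any start,
\[
\liminf\ \P\big(X_j\ge-D_0\text{ for all }(1-\delta)n\le j\le n\big)\ge1-\varepsilon.
\]
\end{lemma}
\begin{proof}
Drive the chain by i.i.d.\ triples $(\zeta_j,E_j,\upsilon_j)$ with independent components, where the uniform variable $\upsilon_j$ generates $\Psi_j$ by inverting the distribution function at the proposed parameter. By Markov's inequality, $\upsilon_j\le\frac12$ implies $\Psi_j\le2\bd$. The proposed level is $X_j'=\zeta_j-\Psi_j$, and it is accepted if and only if $X_j'+E_j/\beta\ge X_{j-1}$. Hence $X_j\ge X_j'$ always, and proposal $j$ is rejected whenever $Y_j=\zeta_j+E_j/\beta<X_{j-1}$.

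Fix $k\in\mathbb N$ and $s\ge2$. For $0\le i<k$, let $x_i=-(i/a)\log s$ and $I_i=\{j: s^{-i-1}n\le n-j<s^{-i}n\}$. Let $\mathcal A_i$ be the event that some $j\in I_i$ has $\zeta_j\ge x_i+2\bd$ and $\upsilon_j\le\frac12$, while $Y_{j'}<x_i$ for all other $j'\in I_i$. These events are independent, and \eqref{eq:tails} gives
\[
\P(\mathcal A_i)\to\tfrac12(1-s^{-1})e^{-2a\bd}e^{-\gamma(1-s^{-1})}\ge p_0:=\tfrac14e^{-2a\bd-\gamma}.
\]
Let $\mathcal B_i$ be the event that $Y_j\ge x_i$ for some $j$ with $0\le n-j<s^{-i-1}n$. Then $\limsup\P(\mathcal B_i)\le\gamma/s$. On $\mathcal A_i\setminus\mathcal B_i$, the chain is at a level of at least $x_i$ at some time in $I_i$, and it rejects every later proposal up to time $n$. The claim follows with $\delta=s^{-k}$ and $D_0=(k/a)\log s$, once we choose first $k$ and then $s$ so that $(1-p_0)^k+k\gamma/s\le\varepsilon$.
\end{proof}

\subsection{The limiting jump process}

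Assume also that $a\ne\beta/2$. The accepted moves from $(u,x)$ have the kernel $n^{-1}\mathcal R_m$, where
\[
\mathcal R_m\big((u,x),\td v\,\td x'\big)=Q(u,\td v)\,\rho_m(v,x')\,\big(1\wedge e^{\beta(x'-x)}\big)\,\td x'.
\]
For $x\ge-D$ and $D\ge0$, we have $1\wedge e^{\beta(x'-x)}\le e^{\beta D}(1\wedge e^{\beta x'})$. By \eqref{eq:L1}, $\mathcal R_m$ therefore converges in total variation, uniformly on $\U\times[-D,\infty)$, to
\begin{equation}\label{eq:rates}
\gamma\,q(u)e^{-ax}\,K(u,\td v)\,\varphi(x'-x)\,\td x',\qquad \varphi(z)=\frac{a(\beta-a)}{\beta}\,e^{-az}(1\wedge e^{\beta z}).
\end{equation}
Here $\varphi$ is a probability density. In the limit, parameter and level thus jump independently and interact only through the holding times.

Let $(\bar U_t,\bar X_t)$ be the continuous-time process with the rates \eqref{eq:rates} divided by $\gamma$, killed when $\bar X$ becomes negative. Its rates are at most one. Start it from $K(w,\td v)\,ae^{-ax}\one\{x\ge0\}\td x$, where $w\in\U$. For a fixed $R\in(0,\infty)$, define
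\[
M_{w,t}(f)=\E\big[f(\bar U_t);\ \text{alive at time }t,\ te^{-a\bar X_t}\le R\big].
\]

\begin{lemma}\label{lem:yaglom}
As $t\to\infty$, uniformly in $w\in\U$ and in measurable $f$ with $|f|\le1$,
\[
t^{1-\lambda}M_{w,t}(f)\to\frac{\beta}{p\,\mu_0(Lq)}\int f(u)L(u)\,\E_u\big[A^{-\lambda};A\le R\big]\,\mu_0(\td u).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: reversing the levels.} The density of $W_1$ is $\widehat\varphi(z)=\frac{pc}{\beta}e^{cz}(1\wedge e^{-\beta z})$. Since $pc=a(\beta-a)$, we have $\varphi(z)=e^{(c-a)z}\widehat\varphi(-z)$. Moreover, $\P(W_1<-x_0)=\frac p\beta e^{-cx_0}$ for $x_0\ge0$. The joint density of the successive levels $x_0,\dots,x_N\ge0$ is therefore
\begin{equation}\label{eq:reverse}
ae^{-ax_0}\prod_{i=1}^N\varphi(x_i-x_{i-1})
=\frac{a\beta}{p}\,e^{(c-a)x_N}\Big[\prod_{i=1}^N\widehat\varphi(x_{i-1}-x_i)\cdot\P(x_0+W_1<0)\Big].
\end{equation}
The bracket is the density with which the walk $x_N+W$ visits $x_{N-1},\dots,x_0$ and then leaves $[0,\infty)$.

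Let $N_x=\min\{k\ge0:W_{k+1}<-x\}$, which is almost surely finite. Let $(\xi_i)$ be a chain with kernel $K$ and $\xi_0\sim K(w,\cdot)$, independent of $(W_k)$ and $(E_k)$. Put
\[
V_k^x=\xi_{N_x-k},\qquad B_x=\sum_{k=1}^{N_x}\frac{E_ke^{aW_k}}{q(V_k^x)},\qquad
\Xi_x(z)=\E\Big[f(V_0^x)\,e^{-q(V_0^x)(z-B_x)}\one\{B_x\le z\}\Big].
\]
In the reversed description, the process enters its current state $(V_0^x,x)$ at time $e^{ax}B_x$ and leaves it at rate $q(V_0^x)e^{-ax}$. We sum over the number $N$ of jumps before time $t$ and apply \eqref{eq:reverse}. For $t\ge R$, this gives
\begin{equation}\label{eq:M}
M_{w,t}(f)=\frac{a\beta}{p}\int_{te^{-ax}\le R}e^{(c-a)x}\,\Xi_x(te^{-ax})\,\td x
=\frac\beta p\,t^{\lambda-1}\int_0^Rz^{-\lambda}\,\Xi_{x(z)}(z)\,\td z,
\end{equation}
where $x(z)=a^{-1}\log(t/z)$.

\emph{Step 2: pointwise limit.} Fix $z>0$ and let $x\to\infty$, so that $N_x\to\infty$. Let $(V_k)$ be a stationary $K$-chain, independent of $(W_k)$ and $(E_k)$, and put $B=A-E_0/q(V_0)$. Fix $j$ and condition on $(W_k)$ and $(E_k)$ with $N_x\ge j$. By the Doeblin condition and the reversibility of $K$, we can couple the two chains so that $V^x_k=V_k$ for all $k\le j$, with probability at least $1-(1-Q_-\ell)^{N_x-j}$. On this event,
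\[
|B_x-B|\le\ell^{-1}\sum_{k>j}E_ke^{aW_k}.
\]
The law of $B$ has no atoms, because $B$ is strictly increasing in $E_1$. Letting $x\to\infty$ and then $j\to\infty$, we obtain, uniformly in $w$ and $f$,
\[
\Xi_x(z)\to\E_\pi\Big[f(V_0)e^{-q(V_0)(z-B)}\one\{B\le z\}\Big]=\int\frac{f(u)}{q(u)}\,d_u(z)\,\pi(\td u).
\]
Here $d_u$ is the density of $A$ under $\P_u$.

\emph{Step 3: domination.} Let $t\ge1$ and $x=x(z)$. If $N_x=0$, then $e^{aW_1}<z/t\le z$. Otherwise $B_x\ge E_1e^{aW_1}$. Lemma~\ref{lem:moments} thus yields
\[
|\Xi_{x(z)}(z)|\le\P\big((1\wedge E_1)e^{aW_1}\le z\big)\le6z^{\lambda/2}.
\]
Since $z^{-\lambda/2}$ is integrable on $(0,R]$, dominated convergence applies in \eqref{eq:M}. It remains to note that $\pi(\td u)/q(u)=L(u)\mu_0(\td u)/\mu_0(Lq)$.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{th:limit}(i)]
Fix $\varepsilon\in(0,1)$ and take $\delta,D_0$ from Lemma~\ref{lem:stuck}. Let $D\ge D_0$, and let $R\ge\gamma e^{aD_0}$ be so large that $\P_\pi(A\le R)>0$. For $1\le i\le(1-\delta/2)n$, consider the disjoint events
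\[
\mathcal E_i=\Big\{X_{i-1}<-D,\quad X_j\ge-D\text{ for }i\le j\le n,\quad \gamma\tfrac{n-i}{n}e^{-aX_n}\le R\Big\},
\]
and let $\mathcal E$ be their union. By \eqref{eq:fresh} and Lemma~\ref{lem:tail}, $X_0\to-\infty$ in probability. Lemma~\ref{lem:stuck} therefore gives $\liminf\P(\mathcal E)\ge1-\varepsilon$.

From a state $(w,x)$ with $x<-D$, every proposal in $\U\times[-D,\infty)$ is accepted. The chain thus enters this set according to $n^{-1}\eta_{m,w}$, where
\[
\eta_{m,w}(\td v,\td x')=Q(w,\td v)\rho_m(v,x')\one\{x'\ge-D\}\td x'\ \to\ q(w)K(w,\td v)\,ae^{-ax'}\one\{x'\ge-D\}\td x'
\]
in total variation, uniformly in $w$. Write the transition operator of the chain killed below $-D$ as $I+\mathcal G_m/n$. By \eqref{eq:rates}, $\mathcal G_m$ converges in operator norm, on bounded functions, to the bounded generator $\mathcal G$ of the jump process \eqref{eq:rates} killed below $-D$. Both $I+\mathcal G_m/n$ and $e^{\mathcal G/n}$ are contractions, so
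\[
\max_{k\le n}\big\|(I+\mathcal G_m/n)^k-e^{k\mathcal G/n}\big\|\le n\,\big\|I+\mathcal G_m/n-e^{\mathcal G/n}\big\|\to0.
\]
Shifting the levels by $D$ and rescaling time by $\gamma e^{aD}$ turns this jump process into $(\bar U,\bar X)$. Put $t_i=\gamma e^{aD}(n-i)/n$. The Markov property shows that, on $\{X_{i-1}<-D,\ U_{i-1}=w\}$,
\begin{equation}\label{eq:entrance}
n\,\E\big[f(U_n)\one_{\mathcal E_i}\mid U_{i-1},X_{i-1}\big]=q(w)e^{aD}M_{w,t_i}(f)+o(1),
\end{equation}
uniformly in $i$, in the state and in $|f|\le1$. By considering $\bar X_0\ge D$ and no jump, we see that $q(w)e^{aD}M_{w,t_i}(1)\ge\ell e^{-\gamma}$. We may therefore normalize \eqref{eq:entrance}.

Consequently, $\law(U_n\mid\mathcal E)$ is within $o(1)$ of a mixture of the measures $M_{w,t}/M_{w,t}(1)$ with $t\ge\gamma e^{aD}\delta/2$. Let $m\to\infty$ and then $D\to\infty$. Lemma~\ref{lem:yaglom} gives
\[
\limsup\tv{\law(U_n)-\nu_a^R}\le\varepsilon,\qquad \nu_a^R(\td u)\propto L(u)\E_u[A^{-\lambda};A\le R]\,\mu_0(\td u).
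\]
Finally, $\nu_a^R\to\nu_a$ in total variation as $R\to\infty$, and $\varepsilon$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limit}(ii)]
Fix $\varepsilon\in(0,1)$, define $b=b_m$ by $\overline F_m(b)=\varepsilon/n$, and put $\vartheta=\E[e^{\beta(Z_m-b)};Z_m\le b]$. Lemma~\ref{lem:tail}(i) shows that $\liminf b/m\ge\Lambda'(\beta)$. Together with the monotonicity of the hazard rate, it gives $\liminf\overline F_m(b-x)/\overline F_m(b)\ge e^{\beta x}$ for each $x>0$. By Fatou's lemma,
\[
1+\frac{n\vartheta}{\varepsilon}=\frac{\E[1\wedge e^{\beta(Z_m-b)}]}{\overline F_m(b)}=\int_0^\infty\beta e^{-\beta x}\,\frac{\overline F_m(b-x)}{\overline F_m(b)}\,\td x\to\infty.
\]

With probability at least $1-\varepsilon-o(1)$, neither $H_0$ nor any of the first $n$ proposed levels exceeds $b$. The chain then agrees with the truncated chain that rejects all levels above $b$. The latter has the invariant law $\widetilde\mu(\cdot\mid H\le b)$, whose first marginal is proportional to $\Theta\mu_0$, where
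\[
\Theta(u)=\E\big[e^{\beta(Z_m-\Psi(u)-b)};Z_m-\Psi(u)\le b\big]\in\big[\vartheta L_\beta(u),\ \vartheta L_\beta(u)+\varepsilon/n\big].
\]
Since $n\vartheta\to\infty$, this marginal converges to $\mu_{\beta,S}$. From any level $h\le b$, a level $h'\le b$ is accepted with probability at least $e^{\beta(h'-b)}$. The truncated chain thus satisfies a Doeblin condition with constant $Q_-\mu_0(\Theta)\ge Q_-\ell\vartheta$. After $n$ steps it is within $\exp(-Q_-\ell n\vartheta)\to0$ of its invariant law. This proves the first claim.

If $\liminf m^{-1}\log n>J(\beta)$, then $\liminf b/m>\Lambda'(\beta)$. Hence, for small $s>0$,
\[
\widetilde\mu(H>b)\le\ell^{-1}e^{-sb}\,\E e^{(\beta+s)Z_m}/\E e^{\beta Z_m}\to0,
\]
which proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limit}(iii)]
In centred coordinates, $\widetilde\mu$ is proportional to $\mu_0(\td u)\rho_m(u,x)e^{\beta x}\td x$. By \eqref{eq:L1}, the mass that this measure gives to $\{x\le D\}$ converges to $\mu_0(L)\frac{a}{\beta-a}e^{(\beta-a)D}$. This limit is finite for each $D$ and unbounded in $D$, so $\widetilde\mu(X\le D)\to0$ for each $D$. From a fresh start, \eqref{eq:tails} gives $\limsup\P(X_n>D)\le e^{-aD}$. From a level above $D$, the probability of any acceptance in $n$ steps is at most $n\P(Y\ge D)\to\gamma e^{-aD}$. Both claims follow as $D\to\infty$.
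\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
Write $\omega=\omega_a(Q)$, $T_k=E_ke^{aW_k}$ and $A_0=\sum_{k\ge0}T_k$. The ratio $A/A_0$ is a weighted average of the numbers $1/q(V_k)\ge1$, and $x\mapsto x^{-\lambda}$ is $1$-Lipschitz on $[1,\infty)$. Therefore
\[
\big|A^{-\lambda}-L(V_0)^\lambda A_0^{-\lambda}\big|\le\ell^{-2}A_0^{-\lambda}\sum_{k\ge0}\frac{T_k}{A_0}\,|q(V_k)-L(V_0)|.
\]
Under $\P_\pi$, each pair $(V_k,V_{k+1})$ has density at most $\ell^{-2}$ with respect to $\mu_0\otimes Q$. Hence both $\E_\pi|L(V_{k+1})-L(V_k)|$ and $\E_\pi|q(V_k)-L(V_k)|$ are at most $\ell^{-2}\omega$. It follows that $\E_\pi|q(V_k)-L(V_0)|\le(k+1)\ell^{-2}\omega$. We use $\mu_0\le\ell^{-2}\pi$, the independence of $(V_k)$ and $(T_k)$, and H\"older's inequality to obtain
\[
\int\big|\E_uA^{-\lambda}-L(u)^\lambda\,\E A_0^{-\lambda}\big|\,\mu_0(\td u)\le\ell^{-6}\omega\,\|A_0^{-\lambda}\|_{5/4}\sum_{k\ge0}(k+1)\,\|T_k/A_0\|_5.
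\]
Since $1+\lambda=\min(2,\beta/a)$, the distance $\tv{\nu_a-\bar\nu_a}$ is at most the left-hand side divided by $\ell^2\E A_0^{-\lambda}$. Lemma~\ref{lem:moments} bounds all the remaining factors in terms of $(p-c)/(2p)\in[\delta/2,1/2]$.
\end{proof}

\section{Applications}\label{sec:app}

Throughout this section, $\Phi$ is not $\mu_0$-almost everywhere constant. In Examples~\ref{ex:lognormal} and~\ref{ex:gauss} we have $\omega_a(Q)\le a\,\omega(Q)$, where $\omega(Q)=\iint|\Phi(v)-\Phi(u)|\,Q(u,\td v)\mu_0(\td u)$. The first two corollaries assume (A3) and a fresh start.

\subsection{Log-normal weights}

\begin{corollary}\label{cor:lognormal}
Consider Example~\ref{ex:lognormal} with $\beta=1$, and let $n=\lceil\exp(\theta\sigma^2)\rceil$ with $\theta>0$, $\theta\ne1/8$. The following hold as $\sigma\to\infty$, with $C$ depending only on $\theta$ and $\sup\Phi$.
\begin{enumerate}[(i)]
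\item $\limsup\tv{\law(U_n)-\mu^\star_b}\le C\omega(Q)$, where $b=\min(1,\sqrt{8\theta})$.
\item If $\theta>1/8$, then $\limsup\,\sup_{k\ge n}\tv{\law(U_k)-\mu^\star}\le C\omega(Q)$.
\item For the independence proposal, $\tv{\law(U_n)-\mu^\star_b}\to0$, where $b=\min(1,\sqrt{2\theta})$.
\item $\tv{\law(U_n,H_n)-\widetilde\mu}$ tends to $1$ if $\theta<1/2$, and to $0$ if $\theta>1/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorems~\ref{th:limit} and~\ref{th:local} with $a=\sqrt{2\theta}$ and $L_a=e^{-a\Phi}$. For (ii), take any sequence $k\ge n$ and pass to a subsequence along which $\sigma^{-2}\log k$ converges in $[\theta,\infty]$. The constant in Theorem~\ref{th:local} is uniform over $\sqrt{2\theta}\le a<1$.
\end{proof}

Since $\mu^\star_b\ne\mu^\star$ for $b<1$, part (i) shows that the exponent $1/8$ is sharp in the limit of small steps. The exponent $1/2$ in (iii) agrees with the sample size $\exp(\text{relative entropy})$ needed for importance sampling \cite{cd}. Thus, at the price of an error $O(\eta)$, making the independence proposal lazy reduces its burn-in to the fourth root. For a given chain length, the admissible variance rises from $2\log n$ to $8\log n$. If $\sigma^2\propto1/S$, a quarter of the solver accuracy suffices.

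\subsection{Gaussian solvers and hierarchical SMC}

\begin{corollary}\label{cor:gauss}
Consider Example~\ref{ex:gauss} with $m^{-1}\log n\to J(a)$, where $a>0$ and $a\ne\beta/2$. Then \eqref{eq:path} holds with a limiting total variation error of at most $C\omega(Q)$, where $C$ depends only on $a$, $\beta$ and $\sup\Phi$. If $\beta=1$, $1/2<a<1$ and $\omega(Q)$ is small enough, then
\[
\lim\tv{\law(U_n)-\mu^\star}<\tv{\mu_{1,S}-\mu^\star}.
\]
\end{corollary}
\begin{proof}
We have $L_a=\exp\big(-\Phi/(a^{-1}+S^{-1})\big)$, so $L_a^k\mu_0\propto\mu_{ka,kS}$ for every $k>0$. Taking $k=\min(2,\beta/a)$ in Theorem~\ref{th:local} and using Theorem~\ref{th:limit} gives \eqref{eq:path}. Next, $\mu_{1,S}=\mu^\star_b$ and $\mu_{1,S/a}=\mu^\star_{b'}$ with $b=S/(S+1)<b'=S/(S+a)<1$. We have $\tv{\mu^\star_{b'}-\mu^\star}=\mu^\star_{b'}(\Phi>x)-\mu^\star(\Phi>x)$ for some $x$ with $0<\mu_0(\Phi>x)<1$. Since $\mu^\star_b(\Phi>x)>\mu^\star_{b'}(\Phi>x)$, this distance is strictly smaller than $\tv{\mu^\star_b-\mu^\star}$.
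\end{proof}

As $b\nearrow1$, the distance $\tv{\mu^\star_b-\mu^\star}$ is asymptotically proportional to $1-b$. For large $S$, stopping just after $a=1/2$ therefore removes about half of the solver bias.

We now return to the sampler of \cite[Algorithm~2]{mhcs}. At a stage that raises the accuracy to $S$ by the \texttt{Generalized} update, it redraws the noise of each particle, resamples, and applies $n$ PMMH transitions to each particle independently.

\begin{corollary}\label{cor:smc}
Fix the number $N$ of particles, and suppose that such a stage satisfies Assumption~\ref{ass:main} with $n$ as in Theorem~\ref{th:limit}(i). Then the joint law of its $N$ output parameters converges in total variation to $\nu_a^{\otimes N}$, whatever the incoming particles and weights. If instead each particle enters the mutation with law $\widetilde\mu$, then no particle moves, with probability tending to one.
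\end{corollary}
\begin{proof}
For some $\varepsilon_m\to0$, all $N$ redrawn levels are at most $m(\Lambda'(0)+\varepsilon_m)$ with probability tending to one. Resampling preserves this bound. Theorem~\ref{th:limit}(i) applies to every deterministic sequence of such initial states, and hence uniformly over them. The chains are conditionally independent, which proves the first claim. The second follows from Theorem~\ref{th:limit}(iii).
\end{proof}

In this regime, the inexactness of the \texttt{Generalized} update is what makes mutation possible. Take log-normal weights, $\beta=1$, small steps and $1/8<\theta<1/2$. The update then yields nearly independent, nearly exact posterior samples. Duplicated particles with correctly distributed noise would remain duplicates.

\subsection{Repeated short mutation stages}

A related effect is present at any fixed noise level, when the noise is redrawn repeatedly. Let $\U$ be the flat torus of dimension $d$ with the uniform prior, and let $\Phi\in C^2(\U)$. Let $\pot=\Phi-Z$, where $Z$ has any fixed law without atoms, and use the proposal $\mathcal N(u,\eta^2I_d)$. Let $P_\eta$ be the kernel on $\U$ that draws fresh noise, makes $n$ PMMH transitions and discards the noise. For the chain with $\eta=0$, let $n_\uparrow$ and $n_\downarrow$ be the expected numbers of accepted moves, among these $n$ transitions, that raise and lower the level.

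\begin{proposition}\label{prop:restart}
Fix $n$ and let $\eta\searrow0$. Then any invariant probability measures of the kernels $P_\eta$ converge weakly to $\mu^\star_b$, where
\[
b=2\beta\,\frac{n_\downarrow}{n_\uparrow+n_\downarrow}.
\]
\end{proposition}

We prove this in Appendix~\ref{app:restart}. For $n=1$, the kernel $P_\eta$ is Monte Carlo within Metropolis \cite{mlr}. This is the cheap kernel of \cite{mhcs}, whose discrepancy from the target is left uncontrolled there. For log-normal weights and $\beta=1$, we have $n_\uparrow=\frac12$ and $n_\downarrow=\frac12e^{\sigma^2}\erfc(\sigma)$. This gives $b\approx0.60$ for $\sigma^2=1$ and $b\approx0.22$ for $\sigma^2=20$.

\section{Conclusions}

We determined what a pseudo-marginal chain samples when it starts from fresh noise and has no time to mix. With small steps, it follows a tempering path of its own and reaches the intended temperature exponentially earlier than it reaches equilibrium. For Gaussian solvers, this path stays inside the family of measures used by hierarchical SMC and has up to twice the nominal accuracy.

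Our main results have three limitations. The limit $m\to\infty$ is taken for a fixed proposal and a bounded mean potential, and we give no rate in $m$. The critical value $a=\beta/2$, where the walk $W$ has no drift and $A$ is infinite, is not covered. Finally, the results concern the last state of the chain, which is what an SMC mutation stage returns, and not its ergodic averages. A joint limit in the noise and the parameter dimension would be a natural next step.

\begin{thebibliography}{99}\small
\bibitem{alpw} C. Andrieu, A. Lee, S. Power and A. Q. Wang. Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.} 50 (2022). arXiv:2112.05605.
\bibitem{ar} C. Andrieu and G. O. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Ann. Statist.} 37 (2009), 697--725.
\bibitem{bm} A. Barrat and M. M\'ezard. Phase space diffusion and low temperature aging. \emph{J. Phys. I France} 5 (1995), 941--947.
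\bibitem{beaumont} M. A. Beaumont. Estimation of population growth or decline in genetically monitored populations. \emph{Genetics} 164 (2003), 1139--1160.
\bibitem{bertin} E. Bertin. Cross-over from entropic to thermal dynamics in glassy models. \emph{J. Phys. A} 36 (2003). arXiv:cond-mat/0305538.
\bibitem{by} J. Bertoin and M. Yor. The entrance laws of self-similar Markov processes and exponential functionals of L\'evy processes. \emph{Potential Anal.} 17 (2002), 389--400.
\bibitem{botha} I. Botha, R. Kohn, L. South and C. Drovandi. Automatically adapting the number of state particles in SMC$^2$. \emph{Stat. Comput.} 33 (2023), 82.
\bibitem{cd} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28 (2018), 1099--1135.
\bibitem{doucet} A. Doucet, M. K. Pitt, G. Deligiannidis and R. Kohn. Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator. \emph{Biometrika} 102 (2015), 295--313.
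\bibitem{df} J.-C. Duan and A. Fulop. Density-tempered marginalized sequential Monte Carlo samplers. \emph{J. Bus. Econom. Statist.} 33 (2015), 192--202.
\bibitem{gayrard} V. Gayrard. Aging in Metropolis dynamics of the REM: a proof. \emph{Probab. Theory Related Fields} 174 (2019), 501--551.
\bibitem{jb} I. Junier and E. Bertin. Dynamic phase diagram of the number partitioning problem. \emph{Phys. Rev. E} 70 (2004), 066126.
\bibitem{mhcs} J. Mart\'inek, J. Hofstadler, A. M. G. Cox and R. Scheichl. Reducing complexity of pseudo-marginal sequential Monte Carlo via hierarchical tempering. arXiv:2610.37082 (2026).
\bibitem{mlr} F. J. Medina-Aguayo, A. Lee and G. O. Roberts. Stability of noisy Metropolis--Hastings. \emph{Stat. Comput.} 26 (2016), 1187--1211.
\bibitem{rivero} V. Rivero. Recurrent extensions of self-similar Markov processes and Cram\'er's condition. \emph{Bernoulli} 11 (2005), 471--509.
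\bibitem{rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{sherlock} C. Sherlock, A. H. Thiery, G. O. Roberts and J. S. Rosenthal. On the efficiency of pseudo-marginal random walk Metropolis algorithms. \emph{Ann. Statist.} 43 (2015), 238--275.
\bibitem{sollich} P. Sollich. Trap models with slowly decorrelating observables. \emph{J. Phys. A} 39 (2006). arXiv:cond-mat/0601007.
\bibitem{yu} Y. Yu. The shape of the noncentral chi-square density. arXiv:1106.5241 (2011).
\end{thebibliography}

\appendix

\section{Auxiliary results for Section~\ref{sec:analysis}}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
(i) Chernoff's bound gives $\limsup m^{-1}\log\overline F_m(m\Lambda'(a))\le-J(a)$. For $a'>a$, tilt the law of $Z_m$ by $e^{a'Z_m}$. By (A2) and Chernoff's bound, $Z_m/m\to\Lambda'(a')$ in probability under the tilted law. Undoing the tilt gives $\liminf m^{-1}\log\overline F_m(m\Lambda'(a))\ge-J(a')$, and we let $a'\searrow a$.

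Hence the convex functions $\chi_m(x)=-m^{-1}\log\overline F_m(mx)$ converge on the open interval $\Lambda'((0,\infty))$ to the function $\chi$ defined by $\chi(\Lambda'(a))=J(a)$. It satisfies $\chi'(\Lambda'(a))=a$. On compact subintervals, $mx$ eventually lies in the interior of the support of $g_m$, where $g_m$ is continuous, so $\chi_m$ is differentiable there. If differentiable convex functions converge pointwise on an open interval to a differentiable function, then they and their derivatives converge locally uniformly \cite[Theorems~10.8 and~25.7]{rock}. This proves (i), since $\chi_m'(x)$ is the hazard rate at $mx$.

(ii) Part (i) and the strict monotonicity of $J$ give $h_m/m\to\Lambda'(a)$. The hazard rate at $h_m+x$ thus tends to $a$, locally uniformly in $x$. Consequently $n\overline F_m(h_m+x)\to e^{-ax}$ and $\rho_m(x)\to ae^{-ax}$. By log-concavity, $\rho_m(x)\le\rho_m(0)e^{s_mx}$ for all $x$, where $s_m$ lies between $\log(\rho_m(1)/\rho_m(0))$ and $\log(\rho_m(0)/\rho_m(-1))$. Hence $s_m\to-a\in(-\beta,0)$, and dominated convergence gives the limit in \eqref{eq:L1}. For the inequality, write $aL_a(v)e^{-ax}=\E\,ae^{-a(x+\Psi(v))}$, use $1\wedge e^{\beta x}\le1\wedge e^{\beta(x+\Psi(v))}$, and shift the variable of integration.
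\end{proof}

\begin{lemma}\label{lem:moments}
Let $T_k=E_ke^{aW_k}$, $A_0=\sum_{k\ge0}T_k\le A$ and $\tau=(p-c)/(2p)\in(0,\frac12)$. Then, for $z>0$ and $k\ge0$,
\begin{gather*}
\P\big((1\wedge E_1)e^{aW_1}\le z\big)\le6z^{\lambda/2},\qquad \E A_0^{-5\lambda/4}\le31,\\
\E(T_k/A_0)^5\le2(1+\tau^2)^{-k},\qquad \E A_0^{-\lambda}\ge(1+\tau^{-2})^{-1/\tau}.
\end{gather*}
\end{lemma}
\begin{proof}
We have $\E(1\wedge E_1)^{-\lambda/2}\le1+\sqrt\pi\le3$ and $\E e^{-a\lambda W_1/2}\le\E e^{E'/2}=2$. Markov's inequality gives the first bound. It implies $\P(A_0\le z)\le\P(E_0\le z)\P(T_1\le z)\le6z^{1+\lambda/2}$. Thus $\P(A_0^{-5\lambda/4}\ge s)\le6s^{-6/5}$ for $s\ge1$, and integration gives the second bound.

Since $c\le a\le p$, we have $a\tau\le(p-c)/2$, and therefore
\[
\big(\E e^{\tau aW_1}\big)^{-1}=\Big(1-\frac{a\tau}{p}\Big)\Big(1+\frac{a\tau}{c}\Big)=1+\frac{a\tau(p-c-a\tau)}{pc}\ge1+\tau^2.
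\]
For $k\ge1$, we have $(T_k/A_0)^5\le(T_k/E_0)^\tau$ and $\E(E_k/E_0)^\tau=\pi\tau/\sin(\pi\tau)\le2$. This proves the third bound, which is trivial for $k=0$. Finally, $\E A_0^\tau\le\sum_k\E T_k^\tau\le1+\tau^{-2}$, and Jensen's inequality gives $\E A_0^{-\lambda}\ge(\E A_0^\tau)^{-\lambda/\tau}$.
\end{proof}

\section{Proof for Section~\ref{sec:app}}\label{app:restart}

\begin{proof}[Proof of Proposition~\ref{prop:restart}]
Describe a state by its parameter $u$ and its noise $z$. Put $\alpha(z)=\E[1\wedge e^{\beta(Z-z)}]$ and $\alpha_\downarrow(z)=\E[e^{\beta(Z-z)};Z<z]$. Since $Z$ has no atoms, $\alpha'=-\beta\alpha_\downarrow$. This function is continuous and vanishes at $\pm\infty$, so it is uniformly continuous. A proposal $v$ is accepted with probability $\alpha(z+\Phi(v)-\Phi(u))$. For smooth $f$, Taylor's theorem shows that one transition from $(u,z)$ changes $f$ in expectation by
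\[
\eta^2\Big(\tfrac12\alpha(z)\Delta f(u)-\beta\alpha_\downarrow(z)\nabla\Phi(u)\cdot\nabla f(u)\Big)+o(\eta^2),
\]
uniformly in $(u,z)$. During $n$ transitions the parameter moves by $O(\eta)$ in expectation. With common random numbers, the noise agrees with that of the chain with $\eta=0$ with probability $1-O(\eta)$. Summing over the transitions gives
\[
\eta^{-2}(P_\eta f-f)\to\tfrac12(n_\uparrow+n_\downarrow)\big(\Delta f-b\,\nabla\Phi\cdot\nabla f\big)
\]
uniformly on $\U$. Every weak limit point of invariant measures of $P_\eta$ therefore integrates $\Delta f-b\nabla\Phi\cdot\nabla f$ to zero for all smooth $f$. On the torus, the only probability measure with this property is $\mu^\star_b$. Compactness completes the proof.
\end{proof}

\end{document}
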